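\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bc}{\bar c}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Compressed sensing and optimal denoising of piecewise constant signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pnevmatikakis (2017) wrote the number of Gaussian measurements needed to recover a monotone signal as a sum of harmonic numbers, and left open the case of non-monotone signals under total variation minimization. We give an explicit formula for this case. It holds for every non-constant $\bm{x_0}\in\R^N$, with no condition on the locations or signs of the jumps. For a signal with $k$ jumps and $r$ monotone runs, the additive error is $O(r\log^2(ek/r))$, uniformly in $N$. The relative error tends to zero whenever $k=o(N)$. For jumps of density $\varepsilon$ with random locations and signs, we expand the threshold up to $o(\varepsilon)$. As $\varepsilon\to0$ it is half the $l_1$ threshold, although simulations had suggested that the two curves match. We also obtain the minimax denoising risk and an explicit, nearly optimal regularizer weight.
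\end{abstract}

\section{Introduction}
Let $\bm{x_0}\in\R^N$ be non-constant, and let $f(\bm x)=\sum_{i<N}|\bm x(i+1)-\bm x(i)|$ be the total variation (TV). We study the programs
\begin{gather}
\min_{\bm x} f(\bm x)\quad\text{subject to } A\bm x=A\bm{x_0}, \tag{CS}\label{CS}\\
\min_{\bm x}\tfrac12\|\bm{x_0}+\sigma\bm g-\bm x\|^2+\lambda f(\bm x), \tag{DN}\label{DN}
\end{gather}
where $A\in\R^{m\times N}$ and $\bm g\in\R^N$ have independent standard normal entries. We ask how large $m$ must be for \eqref{CS} to return $\bm{x_0}$, and how small the risk of \eqref{DN} can be made.

When $\bm{x_0}$ is monotone and monotonicity is imposed in the program, \citet{P17} answered the first question by a sum of harmonic numbers of the distances between change points. We remove monotonicity from both the signal and the program. The main result is Theorem~\ref{main}, whose formula is \eqref{Delta}. Theorem~\ref{simple} gives a simpler form with error $O(k)$, and Theorem~\ref{avg} answers the average-case question at the end of that paper.

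Throughout, $C$ and $\kappa$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute as well.

\section{Basic tools}

\begin{definition}[Statistical dimension \citep{ALMT14}]
The descent cone $\mathcal D(f,\bm{x_0})$ consists of all $\bm y$ with $f(\bm{x_0}+t\bm y)\le f(\bm{x_0})$ for some $t>0$. The statistical dimension (SD) of a closed convex cone $\mathcal C$ is $\E\|\Pi_{\mathcal C}(\bm g)\|^2$, where $\Pi$ denotes projection. We write $\delta$ for the SD of $\mathcal D(f,\bm{x_0})$.
\end{definition}

\begin{theorem}[Phase transitions \citep{ALMT14}]
For $t>0$, program \eqref{CS} succeeds if $m\ge\delta+t$ and fails if $m\le\delta-t$, in each case with probability at least $1-4\exp(-t^2/(8(\delta+t)))$.
\end{theorem}

\begin{theorem}[Denoising risk \citep{OH16}]\label{OH}
Let $c\ge0$, and let $\bm x^*$ solve \eqref{DN} with $\lambda=\sigma c/2$. Then
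\[
\sup_{\sigma>0}\sigma^{-2}\E\|\bm x^*-\bm{x_0}\|^2=F(c):=\E\dist\big(\bm g,\tfrac c2\partial f(\bm{x_0})\big)^2 ,
\]
and the supremum is approached as $\sigma\to0$.
\end{theorem}

The next lemma is stated by \citet{ZXCL16} with the constant $6$. Any constant serves our purpose, and we include a proof for completeness.

\begin{lemma}\label{recipe}
$\delta=\min_cF(c)+O(1)$.
\end{lemma}
\begin{proof}
The set $K=\partial f(\bm{x_0})$ is compact and convex and does not contain $0$. Hence $\delta=\E\dist(\bm g,\mathcal C)^2$ with $\mathcal C=\bigcup_{t\ge0}tK$ \citep{ALMT14}, and so $\delta\le\min F$.

Let $t^*$ be a median of the smallest minimizer of the convex function $t\mapsto\dist(\bm g,tK)^2$. Define the closed convex sets $\mathcal C_-=\bigcup_{t\le t^*}tK$ and $\mathcal C_+=\bigcup_{t\ge t^*}tK$, and put $h_\pm=\dist(\cdot,\mathcal C_\pm)^2-\dist(\cdot,\mathcal C)^2$. By convexity in $t$, we have $F(2t^*)-\delta=\E(h_++h_-)$, and each $h_\pm$ vanishes with probability at least $1/2$. The projection inequality gives $\|\nabla h_\pm\|^2=4\|\Pi_{\mathcal C}-\Pi_{\mathcal C_\pm}\|^2\le4h_\pm$, so $\sqrt{h_\pm}$ is $1$-Lipschitz. Gaussian isoperimetry now gives $\E h_\pm\le1/2$.
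\end{proof}

Let $S_i=g_1+\dots+g_i$ be the standard Gaussian random walk. For $x\ge0$, let $\tau_x$ be the first time it exceeds $x$, and let $O_x=S_{\tau_x}-x$. Write $H_n=\sum_{i\le n}1/i$.

\begin{fact}\label{facts}
\textup{(i)} The cone of non-decreasing vectors in $\R^n$ has SD equal to $H_n$ \citep{ALMT14}.

\textup{(ii)} If $Z_0=0$ and $Z$ has exchangeable integrable increments, then $\E\max_{0\le i\le n}Z_i=\sum_{i=1}^n\E(Z_i)_+/i$. Also, $\mathbb P(\tau_0>n)=\binom{2n}{n}4^{-n}\le n^{-1/2}$ \citep{S56}.

\textup{(iii)} $\rho:=\E O_0^2/(2\E O_0)=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$ \citep{S79,CP97}.
\end{fact}

\section{Phase transitions for the recovery of piecewise constant signals}

Suppose that $\bm{x_0}$ has $k\ge1$ jumps, which cut it into constant plateaus of lengths $n_0,\dots,n_k$. Call a plateau \emph{extremal} if it is the first or the last one, or if the jumps at its two ends have opposite signs. Let $\cE$ be the set of indices of the extremal plateaus. An end plateau will count as half of a plateau of twice the length, so we put
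\[
(w_j,l_j)=(1,n_j)\ \text{ for }0<j<k,\qquad (w_j,l_j)=(\tfrac12,2n_j)\ \text{ for }j\in\{0,k\}.
\]
Then $\sum w_j=k$ and $\sum w_jl_j=N$. Define
\[
\cH=\sum_{j=0}^kw_jH_{l_j},\qquad r=\sum_{j\in\cE}w_j,\qquad V=\sum_{j\in\cE}\frac{w_j}{l_j},\qquad L=\Big(\frac{\pi^2N}{6V}\Big)^{1/4}.
\]
Here $r$ is the number of monotone runs of $\bm{x_0}$. We have $V\le r\le k$ and $L>1$, and Cauchy--Schwarz gives $r\le\sqrt{NV}$.

Let $\gamma$ be Euler's constant and $E_1(x)=\int_x^\infty e^{-u}\,du/u$. Our formula uses two theta-type series,
\begin{align*}
\Phi(t)&=\sum_{\nu\ge1}\Big[\frac t{\nu^2}e^{-2\nu^2/t}+2E_1\Big(\frac{2\nu^2}t\Big)\Big],\\
\Psi(t)&=\frac1t+\log\frac t2-\gamma+\sum_{\nu\ge1}\Big[\frac{t\,e^{-2\nu(\nu-1)/t}}{2\nu^2}\big(1-e^{-2\nu/t}\big)^2-2E_1\Big(\frac{2\nu^2}t\Big)+2E_1\Big(\frac{2\nu(\nu+1)}t\Big)\Big],
\end{align*}
with $\Psi(\infty)=0$. Write $\bc=c+2\rho$ and
\[
\Phi_n(c)=\Phi(n/\bc^2),\qquad \Psi_n(c)=\Psi\big(n/\min(c,n)^2\big)+(c^2-n^2)_+/n .
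\]
We will show that $\delta$ is, up to a small error, the minimum over $c\ge0$ of
\begin{equation}\label{Delta}
\Delta(c)=\cH+\sum_{j=0}^kw_j\Phi_{l_j}(c)+\sum_{j\in\cE}w_j\Psi_{l_j}(c).
\end{equation}

\begin{lemma}\label{special}
\textup{(a)} $\Phi(t)\asymp te^{-2/t}$ and $t\Phi'(t)\ge\frac12(1+1/t)\Phi(t)$. As $t\to\infty$,
\[
\Phi(t)=\pi^2t/6-\log t+1+\gamma-\log(2\pi^2)+o(1).
\]
\textup{(b)} $t\Psi(t)$ is the integral over $x,y\in[0,1]$ of the probability that a Brownian bridge of duration $t$ from $x$ to $y$ stays in $[0,1]$. Moreover $0\le\Psi_n(c)\le c^2/n$, and
\begin{equation}\label{psi}
\Psi_n(c)=c^2/n-\log\big(1+\min(c,n)^2/n\big)+O(1).
\end{equation}
\end{lemma}
\begin{proof}
(a) Since $E_1(x)\le e^{-x}/x$, the second summand in $\Phi$ is at most the first. Also $t\Phi'(t)=\sum(4+t/\nu^2)e^{-2\nu^2/t}$. These two facts give the first two claims. As a function of $u=2/t$, $\Phi$ has Mellin transform $2\Gamma(s)\zeta(2s)(2s-1)/(s(s-1))$ for $\Re s>1$. Move the inversion contour to $\Re s=-1/2$. The pole at $1$ contributes $\pi^2t/6$, and the double pole at $0$ contributes $\log u+1+\gamma-2\log2\pi$.

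(b) By the method of images, the probability is $\sum_{\nu\in\mathbb Z}[e^{-2\nu(\nu+y-x)/t}-e^{-2(x+\nu)(y+\nu)/t}]$. Integrate term by term, using
\[
\int_0^a\!\int_0^be^{-2xy/t}\,dx\,dy=\tfrac t2\big(E_1(2ab/t)+\log(2ab/t)+\gamma\big).
\]
This gives the series $t\Psi(t)$, and hence $0\le\Psi(t)\le1/t$. The sum over $\nu$ in $\Psi$ is bounded for $t\le1$, which gives \eqref{psi}.
\end{proof}

\subsection{Computation of the statistical dimension}

The subgradients of $f$ at $\bm{x_0}$ are the vectors $(u_{i-1}-u_i)_i$ with $u_0=u_N=0$, $|u_i|\le1$, and $u_i$ equal to the sign of $\bm{x_0}(i+1)-\bm{x_0}(i)$ at each jump. Substitute $v_i=c(1-u_i)/2$. Then $F(c)$ splits over the plateaus into terms
\begin{equation}\label{R}
R_n(\alpha,\beta)=\E\min\Big\{\sum_{i=1}^ny_i^2:\ y_i=g_i+v_{i-1}-v_i,\ v_i\in[0,c],\ v_0=\alpha,\ v_n=\beta\Big\}.
\end{equation}
The boundary value is $0$ at an upward jump, $c$ at a downward jump, and $c/2$ at an end of the signal. By symmetry, $R_n(\alpha,\beta)=R_n(\beta,\alpha)=R_n(c-\alpha,c-\beta)$. So only $R_n(0,0)$, $R_n(0,c)$ and $R_n(c/2,c)$ occur. The minimizer in \eqref{R} satisfies
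\begin{equation}\label{kkt}
y_{i+1}>y_i\Rightarrow v_i=0,\qquad y_{i+1}<y_i\Rightarrow v_i=c .
\end{equation}

The first two terms can be computed exactly. Let $q^c_\ell(x,y)$ be the probability that a Gaussian random walk bridge from $x$ to $y$ in $\ell$ steps has its $\ell-1$ interior values in $[0,c]$.

\begin{lemma}\label{exact}
$R_n(0,0)=H_n+T_n(c)$ and $R_n(0,c)=H_n+T_n(c)+Y_n(c)$, where
\[
T_n(c)=\sum_{\ell=2}^n\frac{2(n-\ell+1)}{\ell}\iint_{x,y<0}(q_\ell^\infty-q_\ell^c)\,dx\,dy,\qquad Y_n(c)=\frac1n\iint_{[0,c]^2}q_n^c\,dx\,dy .
\]
\end{lemma}
\begin{proof}
Fix $\mu\in\R$ and put $\xi_i=g_i-\mu$. Let $y$ be the minimizer and $a_i=1\{y_i>\mu\}$. For any feasible $v'$, \eqref{kkt} gives
\[
\sum a_i(y_i'-y_i)=\sum(a_{i+1}-a_i)(v_i'-v_i)\ge0 .
\]
So $y$ also minimizes $\sum(y_i-\mu)_+$.

Let $X_0=\alpha$, let $X_i$ be the point of $[0,c]$ nearest to $X_{i-1}+\xi_i$, and put $U_i=(X_{i-1}+\xi_i-c)_+$. For $\beta\in[0,c]$,
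\[
\min_{v\in[0,c]}\big[(X_{i-1}-v)_++(v+\xi_i-\beta)_+\big]=(X_{i-1}+\xi_i-\beta)_+=U_i+(X_i-\beta)_+ .
\]
Induction on $n$ therefore gives
\begin{equation}\label{lazy}
\sum_{i\le n}(y_i-\mu)_+=\sum_{i\le n}U_i+(X_n-\beta)_+ .
\end{equation}
We also use that two lists $(b_i)$, $(b_i')$ of equal length and equal sum satisfy
\begin{equation}\label{slice}
\sum b_i^2-\sum b_i'^2=2\int_\R\sum\big[(b_i-\mu)_+-(b_i'-\mu)_+\big]\,d\mu .
\end{equation}

Take $\alpha=\beta=0$. The right side of \eqref{lazy} then equals $\sum\xi_i+\sum(X_{i-1}+\xi_i)_-$, so
\[
\sum_i\big[(g_i-\mu)_+-(y_i-\mu)_+\big]=\sum_i\int_0^c1\{X_{i-1}>u,\ u+\xi_i<0\}\,du .
\]
For $u\in[0,c)$ we have $X_j>u$ if and only if $X_{j-1}>u-\xi_j$. Iterate this backwards, and consider the path with increments $\xi$ that equals $u$ at time $i-1$. The event above says that, for some unique $\ell\in\{2,\dots,i\}$, this path is negative at times $i-\ell$ and $i$ and lies in $[0,c)$ in between. Call the two negative values $x$ and $y$. The map $(u,\mu)\mapsto(x,y)$ has Jacobian $\ell$, and for fixed $x,y$ the path is a bridge. Thus \eqref{slice} gives
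\[
n-R_n(0,0)=\sum_{\ell=2}^n\frac{2(n-\ell+1)}\ell\iint_{x,y<0}q_\ell^c\,dx\,dy .
\]
For $c=\infty$, the minimizer $y$ is the projection of $\bm g$ on the monotone cone, so $R_n(0,0)=H_n$. Subtraction proves the first formula.

Next, add \eqref{lazy} for $(\alpha,\beta)=(c,0),(0,c)$ and subtract it for $(0,0),(c,c)$. What remains is $X_n|_{\alpha=c}-X_n|_{\alpha=0}$. For almost every $\alpha$, the derivative $\partial X_n/\partial\alpha$ is the indicator that $\alpha+S_i-i\mu\in[0,c]$ for all $i\le n$. Apply \eqref{slice} and substitute $x=\alpha$, $y=\alpha+S_n-n\mu$. This gives $2R_n(0,c)-2R_n(0,0)=2Y_n(c)$.
\end{proof}

\begin{lemma}\label{ends}
$0\le2R_n(c/2,c)-R_{2n}(0,c)\le C$.
\end{lemma}
\begin{proof}
Assume $c>0$. Let $(y',v')$ solve the problem defining $R_{2n}(0,c)$. Let $(y,v)$ solve it under the extra constraint $v_n=c/2$, so that $\E\|y\|^2=2R_n(c/2,c)$. Put $J=y_{n+1}-y_n$ and $u=v_n'-c/2$. Condition \eqref{kkt} at $i\ne n$ gives $\langle y,y'-y\rangle\ge Ju$. Cauchy--Schwarz on each half gives $\|y'-y\|^2\ge2u^2/n$. Hence
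\[
0\le\|y\|^2-\|y'\|^2\le2|Ju|-2u^2/n\le\min(c|J|,\ nJ^2/2).
\]
It suffices to prove $\E J^2\lesssim c^{-2}+n^{-1}$: we then use the first bound if $c^2\le n$, and the second otherwise.

By symmetry, $y_n$ and $y_{n+1}$ both have the law of the first coordinate $y_1$ in the problem defining $R_n(c/2,c)$. In that problem, \eqref{kkt} shows that $y$ is non-decreasing up to the first $j$ with $v_j=c$. So $y_1\le(S_j-c/2)/j$ for this $j$. Likewise $y_1\ge(S_j+c/2)/j$ for the first $j$ with $v_j=0$, and $y_1\ge(S_n-c/2)/n$ if there is no such $j$. Therefore
\[
\Big|y_1+\frac c{2n}\Big|\le\max_{j\le n}\frac{|S_j|-\frac c2(1-j/n)}j\le\sup_{j\ge1}\frac{(|S_j|-c/4)_+}j+\frac2n\max_{j\le n}|S_j| .
\]
By the exponential martingale, the supremum exceeds $t$ with probability at most $2e^{-ct/2}$. Doob's inequality bounds the second moment of the last term by $16/n$.
\end{proof}

Lemmas \ref{recipe}, \ref{exact} and \ref{ends} give, for every signal,
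\begin{equation}\label{G}
\begin{gathered}
F(c)=G(c)+O(1),\qquad \delta=\min_cG(c)+O(1),\\
\text{where}\quad G(c)=\cH+\sum_jw_jT_{l_j}(c)+\sum_{j\in\cE}w_jY_{l_j}(c).
\end{gathered}
\end{equation}
It remains to evaluate $Y_n$ and $T_n$.

\begin{lemma}\label{Y}
$|Y_n(c)-\Psi_n(c)|\lesssim\min(1,c/n)$. Both functions vanish at $c=0$ and have one-sided derivatives in $[0,2c/n]$.
\end{lemma}
\begin{proof}
Let $Z$ be a Brownian bridge on $[0,n]$ from $0$ to $a$. Let $D_a$ be its range (maximum minus minimum) over integer times, and $D_a'$ its range over all times. Then $|a|\le D_a\le D_a'$, and
\[
Y_n(c)=\frac1n\int_{-c}^c\E(c-D_a)_+\,da,\qquad\Psi(n/c^2)=\frac1n\int_{-c}^c\E(c-D_a')_+\,da .
\]
This gives the derivative bounds.

Put $h(t)=\E|Z_t|/t=\E|a/n+(1/t-1/n)^{1/2}g_1|$. This function is non-increasing, and $h(t)-h(n)\le t^{-1/2}$. Fact~\ref{facts}(ii) gives $\E D_a=\sum_{i\le n}h(i)$, and refining the grid gives $\E D_a'=\int_0^nh$. So $\E(D_a'-D_a)\le\int_0^1(h-h(n))\le2$. Hence $0\le Y_n(c)-\Psi(n/c^2)\le4c/n$, which settles the case $c\le n$.

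For $c>n$, the derivative bound gives $Y_n(c)\le Y_n(n)+(c^2-n^2)/n\le\Psi_n(c)+4$. In the other direction, $\int_\R(\E|\mu+sg_1|-|\mu|)\,d\mu=s^2$, so
\[
Y_n(c)\ge\frac{c^2}n-\frac1n\int_\R(\E D_a-|a|)\,da=\frac{c^2}n-H_n+1\ge\Psi_n(c)-C
\]
by \eqref{psi}.
\end{proof}

A plain Brownian approximation of $T_n$ is too crude, because its errors add up over the whole signal. We need the shift from $c$ to $\bc$.

Let $\M$ be the finite measure on Gaussian walks obtained by giving $S_0$ Lebesgue measure on $(-\infty,0)$ and restricting to $S_1\ge0$. Under $\M$, the variable $S_1$ has density $\mathbb P(g_1>v)$ at $v\ge0$. Let $\tau_-$ and $\tau_+$ be the first times $i\ge1$ with $S_i<0$ and $S_i>c$, respectively. Put $\Omega=\{\tau_+<\tau_-\}$ and $b_\ell=\M(\Omega,\tau_-=\ell)$.

\begin{lemma}\label{transform}
There is an absolute $\theta_1>0$ with the following property. Let $c\ge1$, $\Re s>0$, $|\operatorname{Im}s|\le\pi$, $\theta=\sqrt{2s}$ and $\hat b(s)=\sum b_\ell e^{-s\ell}$. Then
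\[
\hat b(s)=\frac{\theta}{e^{2\theta\bc}-1}\Big(1+O\big(|\theta|^2+|\theta|/c\big)\Big)+O\big(e^{-\kappa c}/|\theta|\big)\quad\text{if }|\theta|\le\theta_1,
\]
and $\hat b(s)=O(e^{-\kappa c})$ otherwise.
\end{lemma}
\begin{proof}
Put $z=e^{-s}$, and note that $|\arg\theta|<\pi/4$. Define $Z_j(x)=\E[z^{\tau_x}e^{-j\theta O_x}]$ for $j=0,1$.

\emph{One boundary.} We claim that, for small $|\theta|$,
\begin{equation}\label{one}
Z_j(x)=p_je^{-\theta x}+O(e^{-\kappa x}),\qquad p_j=e^{-(j+1)\rho\theta}\big(1+O(|\theta|^2)\big).
\end{equation}
Let $a_z(u)\,du=\E[z^{\tau_0};O_0\in du]$ and $\chi_z(\omega)=\int_0^\infty e^{\omega u}a_z(u)\,du$. With $\varphi$ the standard normal density,
\[
|a_z(u)|\le a_1(u)=\sum_{n\ge0}\E[\varphi(u-S_n);\tau_0>n]\le a_1(0)e^{-u^2/2}.
\]
Here $a_1(0)<\infty$, since by time reversal it is the integral of $\varphi$ against the renewal measure of the descending ladder heights. Given $\tau_0$, the overshoot $O_0$ is stochastically smaller than $|g_1|$. Fact~\ref{facts}(ii) therefore gives
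\begin{equation}\label{pert}
\int e^u|a_z-a_1|\,du\lesssim\E\min(2,|s|\tau_0)\lesssim|\theta| .
\end{equation}

The only zero of $1-\chi_1$ in $\Re\omega\le0$ is a simple zero at $0$, and $\chi_1\to0$ at infinity in $\Re\omega\le1$. So there is no other zero in some half-plane $\Re\omega\le\kappa$, with $\kappa<1$. Take $\theta_1<\kappa/2$ small. By \eqref{pert} and Rouch\'e's theorem, $1-\chi_z$ has exactly one zero in this half-plane and is bounded away from $0$ on its boundary. Optional stopping of the martingale $z^ie^{\theta S_i}$, which is bounded before $\tau_0$, shows that this zero is $\theta$.

Now $Z_j=\psi_j+a_z*Z_j$ on $[0,\infty)$, where $\psi_j(x)=\int_x^\infty e^{-j\theta(u-x)}a_z(u)\,du=O(e^{-x^2/2})$. Write $\tilde\psi(\omega)=\int_0^\infty e^{\omega x}\psi(x)\,dx$. For $\Re\omega<0$, the transform of $Z_j-\psi_j$ is $\tilde\psi_j\chi_z/(1-\chi_z)$. By Plancherel and Cauchy--Schwarz, it has bounded $L^1$ norm on the lines $\Re\omega=-1$ and $\Re\omega=\kappa$. It also tends to $0$ at infinity between them. Moving the inversion contour from the first line to the second gives the first part of \eqref{one}, with $p_j=\tilde\psi_j(\theta)/\chi_z'(\theta)$. Explicitly,
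\[
p_0=\frac{\int a_z(u)(e^{\theta u}-1)\,du}{\theta\int a_z(u)ue^{\theta u}\,du},\qquad p_1=\frac{\int a_z(u)\sinh(\theta u)\,du}{\theta\int a_z(u)ue^{\theta u}\,du}.
\]
Taylor expansion, \eqref{pert} and Fact~\ref{facts}(iii) give the second part.

\emph{Two boundaries.} Put $I=\M[z^{\tau_+}e^{-\theta S_{\tau_+}};\Omega]$, and write $\simeq$ for equality up to $O(e^{-\kappa c})$. The Markov property at $\tau_+$, symmetry and \eqref{one} give
\[
\hat b(s)=\M[z^{\tau_+}Z_0(S_{\tau_+});\Omega]\simeq p_0I,\qquad\M[z^{\tau_-}e^{\theta S_{\tau_-}};\Omega]\simeq p_1I .
\]
Compute $\M[z^{\tau_+}e^{-\theta(S_{\tau_+}-c)}]$ in two ways. First use the Markov property at time $1$, noting that $S_1>c$ contributes $O(e^{-\kappa c})$. Then split the integral into $\Omega$ and $\Omega^c$, and use the Markov property at $\tau_-$ on $\Omega^c$. We get
\[
p_1e^{-\theta c}\,\M[ze^{\theta S_1}]\simeq e^{\theta c}I+p_1e^{-\theta c}\,\M[z^{\tau_-}e^{\theta S_{\tau_-}};\Omega^c].
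\]
In terms of the entire function $Q(\omega)=\M[ze^{\omega S_1}-z^{\tau_-}e^{\omega S_{\tau_-}}]$, these relations give
\begin{equation}\label{two}
(1-p_1^2e^{-2\theta c})\,\hat b(s)\simeq p_0p_1Q(\theta)e^{-2\theta c}.
\end{equation}
By time reversal, $\sum_{i\ge1}z^i\M(S_i\in dy,\tau_->i)=Z_0(y)\,dy$. For imaginary $\omega$, telescoping therefore gives $Q(\omega)=(1-e^{(\omega^2-\theta^2)/2})\tilde Z_0(\omega)$. By \eqref{one}, $\tilde Z_0(\omega)-p_0/(\theta-\omega)$ is analytic in $\Re\omega<\kappa$. Continuing to $\omega=\theta$ yields $Q(\theta)=\theta p_0$.

Both $p_0^2p_1$ and $p_1^2$ equal $e^{-4\rho\theta}(1+O(|\theta|^2))$. Moreover,
\begin{equation}\label{den}
|1-e^{-2\theta\bc}|\gtrsim|\theta|/(|\theta|+1/c).
\end{equation}
Substituting in \eqref{two}, and decreasing $\theta_1$ if necessary, proves the first assertion.

\emph{Large $\theta$.} If $|z|\le1$ and $z\ne1$, then $\int|a_z|<1$, because $\tau_0=1$ and $\tau_0=2$ both contribute positive densities. By compactness, for small $\kappa$ the integral $\int e^{\kappa u}|a_z|$ stays uniformly below $1$ when $|\theta|\ge\theta_1$. The renewal equation then gives $|Z_0(x)|\lesssim e^{-\kappa x}$, and hence $\hat b(s)=O(e^{-\kappa c})$.
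\end{proof}

\begin{lemma}\label{T}
For $n\ge1$ and $c\ge1$,
\[
|T_n(c)-\Phi_n(c)|\lesssim c^{-2}(1+\bc^2/n)^2\,\Phi_n(c)+e^{-\kappa c}.
\]
In particular, $|T_n(c)-\Phi_n(c)|\lesssim n/c^4$.
\end{lemma}
\begin{proof}
For $t>0$, put $x=\bc^2/t$, $B(t)=\sum_{\ell\le t}b_\ell$ and
\[
B_0(t)=\sqrt{\frac2{\pi t}}\sum_{\nu\ge1}e^{-2\nu^2x}\asymp c^{-1}(1+x)^{1/2}e^{-2x}.
\]
We first show that
\begin{equation}\label{B}
|B(t)-B_0(t)|\lesssim c^{-3}(1+x)^{5/2}e^{-2x}+e^{-\kappa c}1_{\{t\ge1\}} .
\end{equation}
For $t<1$ this holds because $B(t)=0$ and $x>c^2$. Fix a large absolute constant $K$. For $1\le t\le Kc$, both $B_0(t)$ and $B(t)\le\E(\max_{i\le t}S_i-c)_+$ are exponentially small in $c$.

Suppose $Kc<t\le c^6$. Let $\theta_0=2\bc/t$ and $s=\theta_0^2/2+iy$, so that $|e^{st}|=e^{2x}$. Inversion of the generating function of $B$ and of the Laplace transform of $B_0$ gives
\[
B(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{s\lfloor t\rfloor}\,\hat b(s)}{1-e^{-s}}\,dy,\qquad B_0(t)=\frac1{2\pi}\int_\R\frac{e^{st}\,\theta}{s(e^{2\theta\bc}-1)}\,dy .
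\]
Consider the ranges $|\theta|>\theta_1$ in these integrals, and the additive error in Lemma~\ref{transform}. They contribute $O(e^{2x-\kappa c}\theta_0^{-3})$. This is exponentially small in $c$ when $K$ is large, since $x\lesssim c/K$ and $\theta_0\ge c^{-5}$. By Lemma~\ref{transform} and \eqref{den}, the rest of the difference is at most a constant times
\[
e^{2x}\int_\R(|\theta|+1/c)^2|\theta|^{-1}e^{-2\bc\Re\theta}\,dy .
\]
We use $\Re\theta=(|s|+\Re s)^{1/2}$ and $\bc\theta_0=2x$. For $|y|\le\theta_0^2$, we have $|\theta|\asymp\theta_0$ and $\Re\theta-\theta_0\gtrsim y^2/\theta_0^3$. This range contributes
\[
\lesssim e^{-2x}(\theta_0+1/c)^2\theta_0(1+x)^{-1/2}\lesssim c^{-3}(1+x)^{5/2}e^{-2x}.
\]
For $|y|>\theta_0^2$, we have $\Re\theta\ge|y|^{1/2}\asymp|\theta|$. This range contributes
\[
\lesssim e^{2x}\int_{\theta_0}^\infty(u+1/c)^2e^{-2\bc u}\,du\lesssim c^{-3}(1+x)^2e^{-2x}.
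\]

Finally, suppose $t>c^6$. For an integer $j\ge1$, time reversal and Fact~\ref{facts}(ii) give
\[
\sum_{\ell>j}b_\ell\le\E\big(\min_{1\le i\le j}S_i\big)_+=\E\max_{0\le i\le j}S_i-\E\max_{0\le i<j}S_i=(2\pi j)^{-1/2}.
\]
Comparison with an integral gives $B_0(t)=1/(2\bc)+O(t^{-1/2})$. So both functions differ by $O(c^{-3})$ from their values at $c^6$. This proves \eqref{B}. Treating $x\le c$ and $x>c$ separately, we also deduce
\begin{equation}\label{Bup}
B(t)\lesssim c^{-1}(1+x)^{1/2}e^{-2x}+e^{-\kappa c}1_{\{t\ge1\}}.
\end{equation}

We now pass to $T_n$. Dividing by the transition density of the walk gives
\[
\iint_{(-\infty,0)^2}(q_\ell^\infty-q_\ell^c)=\sqrt{2\pi\ell}\;\M\big[e^{(S_\ell-S_0)^2/(2\ell)};\,\Omega,\tau_-=\ell\big].
\]
On this event, given $S_1,\dots,S_{\ell-1}$, the variables $|S_0|$ and $|S_\ell|$ are independent and stochastically smaller than $|g_1|$. Also $(S_\ell-S_0)^2\le S_0^2+S_\ell^2$. So the conditional mean of the exponential lies in $[1,\ell/(\ell-1)]$. Therefore
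\begin{align*}
T_n(c)&=\sum_{\ell\le n}\Big((n-\ell)\sqrt{8\pi/\ell}+O(n\ell^{-3/2})\Big)b_\ell\\
&=\sqrt{2\pi}\int_0^n\big(nt^{-3/2}+t^{-1/2}\big)B(t)\,dt+O\Big(n^{-1/2}B(n)+n\int_0^nt^{-5/2}B(t)\,dt\Big).
\end{align*}
With $B_0$ in place of $B$, termwise integration shows that the main term is exactly $\Phi_n(c)$. Insert \eqref{B} and \eqref{Bup}, and change variables from $t$ to $x$. With $x_n=\bc^2/n$, the total error is
\[
\lesssim nc^{-4}(1+x_n)^2e^{-2x_n}+ne^{-\kappa c}.
\]
By Lemma~\ref{special}(a), the first term is of order $c^{-2}(1+x_n)^2\Phi_n(c)$. It absorbs the second term if $n\ge\bc^2$. Otherwise the second term is $O(e^{-\kappa c/2})$.
\end{proof}

\begin{theorem}[Main theorem]\label{main}
There is an absolute constant $C$ such that, for every $N$ and every non-constant $\bm{x_0}\in\R^N$,
\[
\Big|\delta-\min_{c\ge0}\Delta(c)\Big|\le C\min\Big\{r\log^2\frac{ek}r,\ 1+(NV^3)^{1/4}\Big\}.
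\]
\end{theorem}
\begin{proof}
By \eqref{G}, it suffices to compare $\min G$ with $\min\Delta$.

We first locate the minimizers. By \eqref{psi} and Lemma~\ref{Y}, both functions are at least $\cH+Vc^2/2-Cr$. By Lemmas \ref{special}, \ref{Y} and \ref{T}, both are at most $\cH+CVL^2$ at $c=L$. Since $r\lesssim VL^2$, all their minimizers lie in $[0,CL]$.

Let $\Lambda=\log(ek/V)\ge1$, and let $K$ be a large absolute constant. Given $c\ge0$, put $c_1=\max(c,K\Lambda)$ and $c_2=(c_1^2+K\Lambda)^{1/2}\le\sqrt2\,c_1$. We claim that, for all $n$,
\begin{equation}\label{sandwich}
T_n(c_2)\le\Phi_n(c_1)+Ce^{-\Lambda},\qquad\Phi_n(c_2)\le T_n(c_1)+Ce^{-\Lambda}.
\end{equation}
Note that $T_n$ and $\Phi_n$ are non-negative and non-increasing, and that $e^{-\kappa c_1}\le e^{-\Lambda}$. Put $x=\bc_1^2/n$. If $x\ge\Lambda$, Lemmas \ref{special}(a) and \ref{T} show that all four quantities are $O(e^{-\Lambda})$.

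If $x<\Lambda$, the relative error in Lemma~\ref{T}, at both $c_1$ and $c_2$, is at most
\[
\eta=C_0(1+x)\Lambda/c_1^2\le2C_0/K^2\le1/2,
\]
where $C_0$ does not depend on $K$. On the other hand, Lemma~\ref{special}(a) gives
\[
\log\frac{\Phi_n(c_1)}{\Phi_n(c_2)}\ge(1+x)\log\frac{\bc_2}{\bc_1}\gtrsim\frac{(1+x)K\Lambda}{c_1^2}.
\]
For large $K$ we thus have $\Phi_n(c_2)\le e^{-2\eta}\Phi_n(c_1)\le(1-\eta)\Phi_n(c_1)$. This proves \eqref{sandwich}.

Sum \eqref{sandwich} with the weights $w_j$, using $c_1\ge c$ and $ke^{-\Lambda}\le V$. By Lemma~\ref{Y}, the sums over $\cE$ in $G$ and $\Delta$ grow by at most $V(c_2^2-c^2)\lesssim V\Lambda^2$ between $c$ and $c_2$. The same lemma compares these two sums at $c$. For $c\le CL$ we obtain
\[
\max\big\{G(c_2)-\Delta(c),\ \Delta(c_2)-G(c)\big\}\lesssim V\Lambda^2+\sum_{j\in\cE}\min(1,L/l_j).
\]
Taking for $c$ a minimizer of $\Delta$, and then of $G$, gives the same bound for $|\min G-\min\Delta|$. Since $V\le r\le k$ and $|\cE|=r+1$, the bound is $O(r\log^2(ek/r))$. Since $\Lambda^2\lesssim(k/V)^{1/4}\le L$, it is also $O(VL)=O((NV^3)^{1/4})$.
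\end{proof}

The descent cone contains a $k$-dimensional subspace, so $\delta\ge k$. For signals with a bounded number of monotone runs, the error $O(\log^2(ek))$ is therefore within the scale $\sqrt\delta$ of the phase transition. The error is $O(1)$ if $k$ is bounded. It is also $O(1)$ if $k\lesssim N^{1/3}$ and the extremal plateaus have length $\gtrsim N/k$.

\subsection{Dependence on the location and sign of the change points}

If an error of $O(1)$ per jump is acceptable, the series and the minimization can both be removed.

\begin{theorem}\label{simple}
For every non-constant $\bm{x_0}$ we have $\delta=\Delta(L)+O(k)$, and
\[
\delta=\sum_{j\notin\cE}\log\min(n_j,L^2)+2\sum_{j\in\cE}w_j\log_+\min\Big(\frac{n_j}L,L\Big)+\pi\sqrt{\frac{2NV}3}-4\rho VL+O(k).
\]
Moreover, $\delta/\min\Delta\to1$ along every sequence of signals with $k=o(N)$.
\end{theorem}
\begin{proof}
Let $P(c)=V(c^2+L^4/\bc^2)$. By Lemma~\ref{special}, $\Delta=\Delta_1+O(k)$, where
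\[
\Delta_1(c)=\cH+P(c)-\sum_jw_j\log\Big(1+\frac{\pi^2l_j}{6\bc^2}\Big)-\sum_{j\in\cE}w_j\log\Big(1+\frac{\min(c,l_j)^2}{l_j}\Big).
\]
The function $u-\log(1+u)$ is convex and increasing. Distributing $P$ over the two sums therefore shows that $\Delta_1$ is convex; at $c=l_j$ its derivative jumps upwards. The two sums of logarithms have derivative $O(k/\bc)$.

The minimizer $c_P$ of $P$ solves $c_P\bc_P^3=L^4$, so $L-2\rho\le c_P\le L$. Thus $\Delta_1$ has one-sided derivatives $O(k/L)$ at $c_P$. By convexity, $\Delta_1\ge\Delta_1(c_P)-O(k)$ on $[0,CL]$. Since $P''\le8V$ on $[c_P,L]$, we also have $\Delta_1(L)=\Delta_1(c_P)+O(k)$. Theorem~\ref{main} now gives $\delta=\Delta_1(L)+O(k)$. The displayed formula follows from $H_l=\log l+O(1)$ and $P(L)=2VL^2-4\rho VL+O(V)$.

For the last claim, combine $\delta\ge\cH+VL^2/2-Ck$ with $\delta\ge k$. This gives $\delta\gtrsim\cH+\sqrt{NV}$, and $\cH\gtrsim\log N$. The relative error in Theorem~\ref{main} is therefore $O(1/\log N+(k/N)^{1/4})$.
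\end{proof}

For plateaus of equal length, the theorem gives $\delta=k\log(N/k)+O(k)$, whatever the signs. Short extremal plateaus are much more costly. A single jump in the middle has $\delta=\log N+O(1)$, whereas a single jump after the first coordinate has
\[
\delta=\pi\sqrt{N/6}-\rho\,(2\pi^2N/3)^{1/4}+\tfrac14\log N+O(1).
\]
When monotonicity is imposed, the SD equals $H_N$ in both cases \citep{P17}.

\subsection{The case of random change points}

\begin{theorem}\label{avg}
Let the jump locations form a uniformly random $k$-subset, with $k/N\to\varepsilon\in(0,1)$. Let each jump independently reverse the sign of the previous one with probability $p$. Then $\delta/N$ converges in probability to a constant $\delta_p(\varepsilon)$. With $\Lambda=\log(1/\varepsilon)$, we have $\delta_0(\varepsilon)=\varepsilon\Lambda/(1-\varepsilon)$. For fixed $p\in(0,1]$ and $\varepsilon\to0$,
\[
\frac{\delta_p(\varepsilon)}\varepsilon=\Lambda+\pi\sqrt{\frac{2p\Lambda}3}-\frac12\log(24\pi^2p\Lambda)+1+2\gamma+o(1).
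\]
\end{theorem}
\begin{proof}
Let $n$ be geometric, with $\mathbb P(n=i)=\varepsilon(1-\varepsilon)^{i-1}$. The plateau lengths are exchangeable, and any two of them converge in law to independent copies of $n$. By Chebyshev's inequality, their empirical distribution converges in probability to the law of $n$. Among the plateaus of each length, the extremal fraction tends to $p$. Since $\E n=\lim N/k$, no length escapes to infinity. So averages over the plateaus of any function of at most linear growth converge.

If $p=0$, then $r=1$ and $\cH\le\min G\le\cH+C\sqrt N$. So the limit is $\varepsilon\E H_n=\varepsilon\Lambda/(1-\varepsilon)$.

Let $p>0$. Then $V/k\to v=p\,\E(1/n)=p\varepsilon\Lambda/(1-\varepsilon)$ and $L\to L_*=(\pi^2/(6\varepsilon v))^{1/4}$. Each of $G/k$ and $\Delta/k$ is a sum of monotone functions of $c$ with continuous limits, so it converges locally uniformly. The minimizers lie in $[0,CL]$, so the minima converge too. By \eqref{G}, $\delta_p(\varepsilon)$ exists. By Theorem~\ref{main},
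\[
\frac{\delta_p(\varepsilon)}\varepsilon=\min_{c\le CL_*}\E\big[H_n+\Phi_n(c)+p\Psi_n(c)\big]+O(vL_*).
\]

As $\varepsilon\to0$, we have $vL_*\to0$ and $\varepsilon L_*^2\to0$. The remainder in Lemma~\ref{special}(a) is $O(1+\log_+(1/t))$ for all $t$, and it vanishes at infinity. Lemma~\ref{special}(b) gives $|\Psi_n(c)-c^2/n|\lesssim\log(1+c^2/n)$. Since $\mathbb P(n\le t\bc^2)\le\varepsilon\bc^2t$, both remainders have mean $o(1)$, uniformly for $c\le CL_*$. With $u=\bc^2/L_*^2$, the expectation is therefore
\[
vL_*^2(u+1/u)+\log u+\log L_*^2+1+2\gamma-\log(2\pi^2)+o(1).
\]
Here $vL_*^2=\pi\sqrt{p\Lambda/6}+o(1)\to\infty$, so the first two terms have minimum $2vL_*^2+o(1)$. Finally, $\log L_*^2=\Lambda+\log(\pi/\sqrt{6p\Lambda})+o(1)$.
\end{proof}

The curve $\delta_0$ is the average-case curve of \citet{P17}, now attained without imposing monotonicity. Independent signs correspond to $p=1/2$. The $l_1$ threshold for sparse vectors is $(2+o(1))\varepsilon\log(1/\varepsilon)$ \citep{DT09}. Hence, for every $p$, the ratio of the TV threshold to the $l_1$ threshold tends to $1/2$. The close match that \citet{P17} observed at $N=50$ does not persist for very sparse jumps.

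\section{Optimal denoising}

\begin{theorem}
For $c\ge1$, the worst-case normalized risk of \eqref{DN} with $\lambda=\sigma c/2$ is $\Delta(c)+O(r+N/c^4)$. The minimax risk $\min_cF(c)$ equals $\min\Delta$ up to the error of Theorem~\ref{main}. The weight
\[
\lambda=\sigma\Big(\frac{\pi^2N}{96\,V}\Big)^{1/4}
\]
attains the minimax risk up to $O(k)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{OH}, the risk is $F(c)$. The first claim follows from \eqref{G} and Lemmas \ref{Y} and \ref{T}. The second follows from Lemma~\ref{recipe} and Theorem~\ref{main}. The stated weight corresponds to $c=L$. Since $N/L^4\lesssim k$, the first claim and Theorem~\ref{simple} give $F(L)=\delta+O(k)$.
\end{proof}

\section{Discussion}

For monotone signals, the formula of \citet{P17} has been complemented by exact recovery probabilities through the Lah distributions \citep{KM22,KS23}. For unrestricted TV, \citet{DJM13} split the risk over plateaus, as in \eqref{R}, and evaluated the terms numerically. \citet{ZXCL16} identified the phase transition with the implicit quantity $\min F$. \citet{CX15} showed that the worst case has order $\sqrt{kN}$ up to a logarithmic factor.

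Signal-dependent upper and lower bounds appear in \citet{DHA18,DHA19}, and \citet{GMS20} proved $\delta\lesssim k\log^2N$ for well-separated jumps. The closest bound to ours is Theorem~2.2 of \citet{GLCS20}. In the low-noise limit it gives
\[
\delta\lesssim(k+V_*N/k)\log(eN/k)+\sqrt{NV_*},\qquad V_*=\sum_{j\in\cE}\frac1{\min(n_j,N/(k+1))}.
\]
It already singles out the reciprocal lengths of the extremal plateaus, but it is one-sided and has an unspecified multiplicative constant. \citet{GGC26} recently found the pointwise limit law of the TV denoiser for a fixed step function. We know of no earlier explicit formula for $\delta$ that is asymptotically exact for all signals with $k=o(N)$.

Several of our tools are borrowed. The constant $\pi^2/6$ is the energy rate of the Brownian taut string, found by \citet{LP24}. The idea of slicing the energy by the functions $(y-\mu)_+$ comes from the same paper, where it rests on \L{}ochowski's work on truncated variation. The backward argument in Lemma~\ref{exact} is the duality of \citet{S76}. Moving each boundary by $\rho$ is the corrected diffusion approximation of \citet{S79}. Lemma~\ref{transform} uses classical renewal methods; related two-boundary expansions are due to \citet{L96}.

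Unlike the monotone formula, Theorem~\ref{main} is not an identity, and we have not evaluated its constant $C$. When $r$ is proportional to $N$, its error is of the same order as $\delta$. In that regime \eqref{G} still holds with error $O(1)$, but we have no closed form for the Gaussian integrals in it.

\begin{thebibliography}{99}
\bibitem[Amelunxen et al.(2014)]{ALMT14} Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp (2014). Living on the edge: Phase transitions in convex programs with random data. \emph{Information and Inference} 3, 224--294.
\bibitem[Cai and Xu(2015)]{CX15} Cai, J.-F. and W. Xu (2015). Guarantees of total variation minimization for signal recovery. \emph{Information and Inference} 4. arXiv:1301.6791.
\bibitem[Chang and Peres(1997)]{CP97} Chang, J. T. and Y. Peres (1997). Ladder heights, Gaussian random walks and the Riemann zeta function. \emph{Ann. Probab.} 25, 787--802.
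\bibitem[Daei et al.(2018)]{DHA18} Daei, S., F. Haddadi, and A. Amini (2018). Sample complexity of total variation minimization. arXiv:1803.03030.
\bibitem[Daei et al.(2019)]{DHA19} Daei, S., F. Haddadi, and A. Amini (2019). Living near the edge: A lower-bound on the phase transition of total variation minimization. arXiv:1909.03392.
\bibitem[Donoho et al.(2013)]{DJM13} Donoho, D., I. Johnstone, and A. Montanari (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory} 59, 3396--3433.
\bibitem[Donoho and Tanner(2009)]{DT09} Donoho, D. and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 1--53.
\bibitem[Genzel et al.(2020)]{GMS20} Genzel, M., M. M\"arz, and R. Seidel (2020). Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.
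\bibitem[Ghoshal et al.(2026)]{GGC26} Ghoshal, D., S. Goswami, and S. Chatterjee (2026). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.
\bibitem[Guntuboyina et al.(2020)]{GLCS20} Guntuboyina, A., D. Lieu, S. Chatterjee, and B. Sen (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.} 48. arXiv:1702.05113.
\bibitem[Kabluchko and Marynych(2021)]{KM22} Kabluchko, Z. and A. Marynych (2021). Lah distribution: Stirling numbers, records on compositions, and convex hulls of high-dimensional random walks. arXiv:2105.11365.
\bibitem[Kabluchko and Steigenberger(2023)]{KS23} Kabluchko, Z. and D. A. Steigenberger (2023). $r$-Lah distribution: Properties, limit theorems and an application to compressed sensing. arXiv:2212.12277.
\bibitem[Lifshits and Podchishchailov(2024)]{LP24} Lifshits, M. and A. Podchishchailov (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.
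\bibitem[Lotov(1996)]{L96} Lotov, V. I. (1996). On some boundary crossing problems for Gaussian random walks. \emph{Ann. Probab.} 24, 2154--2171.
\bibitem[Oymak and Hassibi(2016)]{OH16} Oymak, S. and B. Hassibi (2016). Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} 16. arXiv:1305.2714.
\bibitem[Pnevmatikakis(2017)]{P17} Pnevmatikakis, E. A. (2017). Compressed sensing and optimal denoising of monotone signals. arXiv:1701.00056.
\bibitem[Siegmund(1976)]{S76} Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4, 914--924.
\bibitem[Siegmund(1979)]{S79} Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11, 701--719.
\bibitem[Spitzer(1956)]{S56} Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.
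\end{thebibliography}

\end{document}
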